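\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\uW}{\underline{W}}
\newcommand{\uw}{\underline{w}}
\newcommand{\indep}{\perp\!\!\!\perp}

\begin{document}

\title{\textbf{Doubly Robust Identification for Causal Panel Data Models without a Sufficient Statistic}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Arkhangelsky and Imbens (2022) identify a weighted average of treatment effects if either a two-way model describes the outcomes or the assignment process has a known sufficient statistic. We show that the statistic need not be known and need not exist. Given an unobserved confounder, treatment may follow a Markov chain whose transition probabilities are unknown analytic functions that change from period to period. Under overlap and relevance conditions, we construct weights that depend only on the distribution of treatment paths and recover a prespecified average effect. They are exact under the two-way model. Under the assignment model their bias is exponentially small in the number of periods, however the outcomes depend on the confounder. No procedure can do better than an exponential rate. We also show that, with order $\log N$ periods, the minimax estimation error under the assignment model is $N^{-1/4}$, up to an arbitrarily small power of $N$.
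\end{abstract}

\noindent\textbf{Keywords}: panel data, double robustness, unobserved confounding, design-based identification, balancing weights.

\section{Introduction}

Repeated observations on the same units offer a way to deal with confounders that are unobserved but stable. Write the outcome of unit $i=1,\dots,N$ in period $t=1,\dots,T$ as
\begin{equation}
Y_{it}=g_t(W_{i1},\dots,W_{it},U_i,\epsilon_{it}),
\end{equation}
where $W_{it}$ is a binary treatment and $U_i$ is the confounder. One can remove $U_i$ by restricting how it enters the outcomes, usually through additive unit and time effects. One can also restrict how it enters the treatment path $\uW_i=(W_{i1},\dots,W_{iT})$. Arkhangelsky and Imbens (2022), AI from here on, do so by assuming
\begin{equation}\label{eq:suff}
\uW_i\indep U_i\mid S_i
\end{equation}
for a known function $S_i$ of the path. Their Theorem 1 states that suitably balanced weights deliver a convex combination of treatment effects when either restriction holds.

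Condition \eqref{eq:suff} is useful only if two different paths carry exactly the same information about $U_i$, and the researcher must know which paths do. This depends on functional form. Even in the logit model with aggregate shocks, AI's leading example, no two such paths exist for almost every sequence of shocks. We show that in such cases no estimand, linear or not, is exactly doubly robust.

Our main contribution is to show that double robustness survives up to an exponentially small error, and that attaining it requires no knowledge of the assignment rule. We replace \eqref{eq:suff} by a nonparametric class of Markov assignment processes. The target $\tau_t$ is the average effect in period $t$ on all treated units for which the data contain an untreated baseline. We construct weights $\gamma^\star$ from the distribution of $\uW_i$ alone. The resulting estimand $\tau(\gamma^\star)$ equals $\tau_t$ under the two-way model, whatever the assignment process. Over our class of assignment processes it satisfies
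\begin{equation}
|\tau(\gamma^\star)-\tau_t|\le C\,\Delta_t\,e^{-cT},
\end{equation}
where $\Delta_t$ measures the violation of the two-way model. The second moments of the weights stay bounded as $T$ grows, and treatment effects may carry over for a known number of periods.

The difficulty is that balance given $U_i$ cannot be checked when the assignment rule is unknown. We build the weights from treatments in a short stretch of periods and balance them against treatments in a longer stretch. The remaining imbalance given $U_i$ is then a smooth enough function of $U_i$ for the longer stretch to detect it.

Our second contribution is a set of optimality and estimation results. An error of order $9^{-T}$ is unavoidable even when the assignment rule is known. Weights that balance the share of treated periods, AI's basic sufficient statistic, can have bias of order $T^{-1/2}$. We also determine the minimax exponent for estimation.

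\section{Literature}

Several papers extend the idea of AI. Arkhangelsky, Imbens, Lei and Luo (2024) reweight the two-way regression to reach a chosen average effect. Their design-based guarantee needs the probabilities of the paths to be known or estimable, for instance through a sufficient statistic. Huber (2026) pairs additivity in the outcome equation with additivity in the treatment equation. Sun, Xie and Zhang (2025) pair parallel trends with a synthetic control condition. Abadie et al.\ (2024), Athey et al.\ (2025), Deaner, Hsiang and Zeleneev (2025) and Wang and Xu (2026) obtain forms of robustness in long panels with a linear or nonlinear factor structure in the outcomes. Our design-based guarantee uses no such structure. Our target is of the kind identified under parallel trends by Borusyak, Jaravel and Spiess (2024).

The use of two groups of noisy measurements of a confounder comes from proximal causal inference (Miao, Geng and Tchetgen Tchetgen, 2018; Kallus, Mao and Uehara, 2021; Cui et al., 2024). Deaner (2018) is the closest antecedent of our construction: he uses treatments from other periods as the two groups, under a Markov condition. Park et al.\ (2026) combine proxies with differencing. These identification results assume completeness or the existence of exact bridge functions. Finitely many binary treatments are never complete for a continuous confounder, and we make neither assumption. The regularization we use is standard in nonparametric instrumental regression (Darolles et al., 2011).

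Exponential rates in $T$ have appeared elsewhere. Chernozhukov et al.\ (2013) obtain them for bounds under time homogeneity of the outcomes. Beyhum et al.\ (2026), building on Bonhomme (2012) and Dhaene and Weidner (2023), obtain exponentially small bias for average effects when the likelihood is specified. Our Lemma \ref{lem:approx} is of this type, and is also related to the simulation of analytic functions from coin tosses by Nacu and Peres (2005). The new step is to dispense with the likelihood, by proving that observable balance implies latent balance, while keeping exactness under the two-way model.

\section{Setup}

Units are independent draws from one population, and we drop the index $i$. The potential outcome in period $s$ is $Y_s(w_1,\dots,w_s)$, and $Y_s$ is its value at the realized history. Let $Y_s^0=Y_s(0,\dots,0)$. All potential outcomes are square integrable. Treatments before period one are set to zero.

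\begin{assumption}[Limited carryover]\label{as:carry}
For a known integer $\ell\ge0$, $Y_s(w_1,\dots,w_s)=Y_s^0$ whenever $w_{s-\ell}=\dots=w_s=0$.
\end{assumption}

\begin{assumption}[Latent unconfoundedness]\label{as:unc}
Given $U$, the path $\uW$ is independent of the collection of potential outcomes.
\end{assumption}

AI impose Assumption \ref{as:unc} and rule out dynamic effects, which implies Assumption \ref{as:carry} with $\ell=0$.

Let $V_s=\prod_{j=0}^{\ell}(1-W_{s-j})$, and call period $s$ \emph{clean} if $V_s=1$. Fix a period $t$. Let $D$ indicate that $W_t=1$ and that the unit has at least one clean period. The target is
\begin{equation}
\tau_t=\E[Y_t-Y_t^0\mid D=1].
\end{equation}
For $\ell=0$ this is the effect on the treated in period $t$, omitting only the units that are always treated.

The \emph{anchor} of a unit with $D=1$ is its clean period closest to $t$, with ties going to the earlier period. For $s\ne t$ define
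\begin{equation}
D_s=\mathbf 1\{D=1\text{ and the anchor is }s\},\qquad Z_s=V_sV_t .
\end{equation}
Then $D=\sum_{s\neq t}D_s$. Units with $Z_s=1$ will be the comparison group for units with $D_s=1$.

\begin{assumption}[Overlap]\label{as:overlap}
$\E D>0$, and $\E Z_s>0$ whenever $\E D_s>0$.
\end{assumption}

This condition involves only observables. Its second part holds, for example, if some units are never treated.

\section{Two Paths to Identification}

\subsection{Preliminaries}

For weights $\gamma_s=\gamma_s(\uW)$ define an estimand and its causal counterpart,
\[
\tau(\gamma)=\sum_{s=1}^T\E[\gamma_sY_s],\qquad
\theta(\gamma)=\sum_{s=1}^T\E[\gamma_s(Y_s-Y_s^0)].
\]
Weights in clean periods do not affect $\theta(\gamma)$. With $\mu_s(U)=\E[Y_s^0\mid U]$, Assumption \ref{as:unc} gives
\begin{equation}\label{eq:bias}
\tau(\gamma)-\theta(\gamma)=\sum_{s=1}^T\E\bigl[\E[\gamma_s\mid U]\,\mu_s(U)\bigr].
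\end{equation}

\subsection{Identification Through the Outcome Model}

\begin{assumption}[Two-way model]\label{as:twoway}
$\mu_s(U)=\alpha(U)+\beta_s$ for all $s$.
\end{assumption}

Under this assumption \eqref{eq:bias} vanishes if $\sum_s\gamma_s=0$ and every $\gamma_s$ has mean zero. We measure departures from it by
\[
\Delta_t=\max_s\ \mathrm{sd}\bigl(\mu_t(U)-\mu_s(U)\bigr).
\]

\subsection{Identification Through Design}

The bias \eqref{eq:bias} also vanishes if $\E[\gamma_s\mid U]=0$ for all $s$. Under \eqref{eq:suff} it is enough that $\E[\gamma_s\mid S]=0$. The ``if'' part of the next proposition is the argument behind AI's theorem. The ``only if'' part shows that there is no other route to exact double robustness.

\begin{prop}\label{prop:exact}
Fix a law $Q$ for $(U,\uW)$ and weights $\omega$. Consider all populations that satisfy Assumptions \ref{as:carry} and \ref{as:unc}, have the path distribution implied by $Q$, and satisfy either $(U,\uW)\sim Q$ or Assumption \ref{as:twoway}. In this class the law of the observed data determines $\theta(\omega)$ if and only if some $\gamma$ agrees with $\omega$ outside clean periods and satisfies, almost surely,
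\begin{equation}\label{eq:exact}
\textstyle\sum_s\gamma_s=0,\qquad \E_Q[\gamma_s\mid U]=0\quad\text{for all }s.
\end{equation}
\end{prop}

To see how restrictive this is, take AI's model with an aggregate shock $\psi_s$. Treatments are independent given $U=(U_1,U_2)$, with log-odds $\vartheta_s+U_1+U_2\psi_s$. Suppose $U$ has a density. The probability of path $\uw$ is proportional to
\[
\textstyle\exp\bigl(\sum_s\vartheta_sw_s+u_1\sum_sw_s+u_2\sum_s\psi_sw_s\bigr).
\]
For almost every $(\psi_1,\dots,\psi_T)$ the sums $\sum_s\psi_sw_s$ differ across paths, so these analytic functions of $u$ are linearly independent. Then \eqref{eq:exact} forces $\gamma=0$. No nontrivial average $\theta(\omega)$ is exactly identified in the doubly robust sense, for any $T$.

We therefore allow a small error, and in return drop the functional form. Let $|\cdot|$ be the maximum norm on $\mathbb C^d$. Let $\Omega_y$ be the set of points at distance less than $y$ from $[0,1]^d$. Let $\mathcal H_y$ be the space of bounded holomorphic functions on $\Omega_y$ that are real on $[0,1]^d$, with the supremum norm.

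\begin{assumption}[Smooth Markov assignment]\label{as:design}
For some integers $d,m\ge1$ and some $\eta\in(0,1/2)$, $U$ takes values in $[0,1]^d$ and
\[
\pr(W_s=1\mid W_1,\dots,W_{s-1},U=u)=p_s(W_{s-m},\dots,W_{s-1};u).
\]
For all $x\in\{0,1\}^m$ and $u,v\in[0,1]^d$:
\begin{itemize}
\item[(a)] $\eta\le p_s(x;u)\le1-\eta$ for every $s$;
\item[(b)] every $p_s(x;\cdot)$ extends to a function in $\mathcal H_\eta$ bounded by $1/\eta$;
\item[(c)] for $0\le s\le T-m$, the probability vector $P_s(x;u)$ of $(W_{s+1},\dots,W_{s+m})$, given $U=u$ and preceding treatments $x$, satisfies $\|P_s(x;u)-P_s(x;v)\|\ge\eta|u-v|$ in the Euclidean norm.
\end{itemize}
\end{assumption}

The functions $p_s$ are unknown, and nothing links them across periods. The distribution of $U$ on the cube is arbitrary. Part (c) is a relevance condition: the confounder keeps influencing treatment. Some such condition is needed, because a variable that affects only $W_t$ and $Y_t$ leaves no trace in other periods.

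\subsection{Examples of Assignment Models}

\paragraph{Aggregate shocks and state dependence.}
Let $p_s(x;u)=F_s(\vartheta_s+\psi_s^\top u+\rho_s^\top x)$ with bounded coefficients. Suppose that, uniformly on the range of the index, the links $F_s$ are analytic, stay away from zero and one, and have derivatives bounded away from zero. Logit and probit links qualify. Each transition probability within a block is a ratio of sums of entries of $P_s$, with a denominator bounded below. So (c) holds if the eigenvalues of $\sum_{j=1}^m\psi_{s+j}\psi_{s+j}^\top$ are bounded away from zero. Neither the links nor the shocks need to be known.

\paragraph{Heterogeneous dynamics.}
Let the log-odds of treatment be $\vartheta_s+u_1+u_2W_{s-1}$ with bounded $\vartheta_s$. The assumption holds with $d=m=2$. This is AI's second example with time effects added.

\medskip
In both examples any bounded range for $U$ can be rescaled to the cube. Assumption \ref{as:design} does not contain every model that satisfies \eqref{eq:suff}, since sufficiency needs neither smoothness nor bounded heterogeneity. It also excludes absorbing treatments.

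\section{Double Robustness}

\subsection{Identification}

Let $T\ge9$, choose $\varepsilon\in(0,1]$, and set
\begin{equation}
n=\lfloor(T-1)/8\rfloor,\qquad k=\lceil\varepsilon^4n\rceil,\qquad \lambda=\varepsilon^5n .
\end{equation}
At least $4n$ periods lie on one side of $t$. On that side let $A$ be the periods at distances $n+1,\dots,n+k$ from $t$, and let $B$ be those at distances $3n+1,\dots,4n$. Write $W_A$ and $W_B$ for the treatments in these periods, and $\|\cdot\|_2$ for the population $L^2$ norm.

For a function $h$ of $W_A$ let $\phi_{s,h}=D_s-Z_sh(W_A)$. For each $s\ne t$ let $h_s$ solve
\begin{equation}\label{eq:program}
\min_h\ \bigl\|\E[\phi_{s,h}\mid W_B]\bigr\|_2^2+e^{-2\lambda}\|h(W_A)\|_2^2
\quad\text{subject to}\quad \E\phi_{s,h}=0 .
\end{equation}
The program is feasible by Assumption \ref{as:overlap} and strictly convex, so $h_s$ is unique on the support of $W_A$. With $\phi_s=\phi_{s,h_s}$, define $\gamma^\star_s=-\phi_s/\E D$ for $s\ne t$ and $\gamma^\star_t=\sum_{s\ne t}\phi_s/\E D$. Then
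\begin{equation}\label{eq:estimand}
\tau(\gamma^\star)=\frac1{\E D}\sum_{s\ne t}\E\bigl[(D_s-Z_sh_s(W_A))(Y_t-Y_s)\bigr].
\end{equation}
This is a difference-in-differences estimand. The target units receive equal weights. The comparison units receive weights that may be negative, as in AI. The following theorem is our main result.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:carry}--\ref{as:overlap} hold.
\begin{itemize}
\item[(a)] If Assumption \ref{as:twoway} holds, then $\tau(\gamma^\star)=\tau_t$ for every $\varepsilon$.
\item[(b)] There are $\varepsilon_0,C>0$, depending only on $(d,m,\eta,\ell)$, with the following property. If Assumption \ref{as:design} holds, $\varepsilon\le\varepsilon_0$ and $\lambda\ge1$, then
\[
|\tau(\gamma^\star)-\tau_t|\le C\,\Delta_t\exp\Bigl(-\frac{\varepsilon^5}{4}\Bigl\lfloor\frac{T-1}{8}\Bigr\rfloor\Bigr),
\qquad \sum_{s=1}^T\|\gamma^\star_s\|_2\le C .
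\]
\end{itemize}
\end{theorem}

Part (b) is uniform over $t$, the transition functions and the distribution of $U$. The functions $\mu_s$ need not even be continuous. The theorem establishes a rate. Its constants are not optimized and should not be expected to be informative in very short panels.

The next result shows that the exponential order cannot be improved, and that balancing on $\overline W=T^{-1}\sum_sW_s$ does not attain it.

\begin{theorem}\label{th:lower}
Let $T\ge9$ and fix $t$. Consider populations that satisfy Assumptions \ref{as:carry}--\ref{as:overlap} and \ref{as:design} with $(d,m,\eta,\ell)=(1,1,1/8,0)$ and have potential outcomes in $[-1,1]$.
\begin{itemize}
\item[(a)] Two of them have the same law of $(U,\uW)$ and the same law of the observed data, but values of $\tau_t$ that differ by at least $9^{-T}/5$.
\item[(b)] In one of them $|\tau(\gamma)-\tau_t|\ge cT^{-1/2}$ for every $\gamma$ with $W_t\gamma_t=D/\E D$ and $\E[\gamma_t\mid\overline W]=0$. Here $c>0$ is an absolute constant.
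\end{itemize}
\end{theorem}

With bounded outcomes, the worst-case width of the identified set for $\tau_t$ is therefore $e^{-\Theta(T)}$. This holds both in this class and in its union with the two-way model.

\subsection{Algorithm}

Each program \eqref{eq:program} is a ridge regression in at most $2^k$ unknowns with one linear constraint. Its only input besides the distribution of paths and $\ell$ is $\varepsilon$.

For identification, $\varepsilon$ can be eliminated by a rule in the style of Lepskii (1991). For positive integers $j$ with $j^5\le n$, let $\tau^{[j]}$ be \eqref{eq:estimand} with $\varepsilon=1/j$. Select the smallest $j$ such that
\[
|\tau^{[j]}-\tau^{[j']}|\le T\exp\bigl(-n/(4j'^5)\bigr)\quad\text{for all such }j'\ge j .
\]
Under Assumption \ref{as:twoway} every $\tau^{[j]}$ equals $\tau_t$. Under Assumption \ref{as:design}, Theorem \ref{th:main} shows that $j_0=\lceil1/\varepsilon_0\rceil$ passes this test once $n\ge j_0^5$ and $T\ge2C\Delta_t$. The selected index is then at most $j_0$, so its error is at most $2T\exp(-n/(4j_0^5))$. Thus one functional of the data attains an exponential rate for every $(d,m,\eta)$.

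\section{Inference}

\subsection{Statistical framework}

We consider two regimes. In the first, $T$ is fixed and $\hat\tau$ is obtained by evaluating \eqref{eq:program} and \eqref{eq:estimand} at the empirical distribution $\PN$.

In the second, $T$ grows slowly with $N$, potential outcomes lie in $[-1,1]$, and Assumptions \ref{as:carry} and \ref{as:unc} hold. For given $(d,m,\eta,\ell)$ we define three classes of populations.
\begin{itemize}
\item $\mathcal P_{\rm outc}$: Assumption \ref{as:twoway} holds, $\E D\ge\eta$, and $\E Z_s\ge\eta$ for all $s\ne t$.
\item $\mathcal P_{\rm design}$: Assumption \ref{as:design} holds.
\item $\mathcal P^+_{\rm design}$: Assumption \ref{as:design} holds, and every $\mu_s$ extends to a function in $\mathcal H_\eta$ bounded by $1/\eta$.
\end{itemize}

\subsection{Formal results}

\begin{theorem}\label{th:clt}
Fix $T$ and $\varepsilon$, and let Assumption \ref{as:overlap} hold. Then $\sqrt N(\hat\tau-\tau(\gamma^\star))$ converges to a centered normal law. The bootstrap that resamples units estimates this law consistently.
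\end{theorem}

If the limit is nondegenerate, the bootstrap interval is asymptotically valid for $\tau_t$ under the two-way model. Widened by the bound in Theorem \ref{th:main}(b), it is valid under either model.

\begin{theorem}\label{th:minimax}
\begin{itemize}
\item[(a)] For every $a\in(0,1/4)$ there are a constant $K_0$ and an estimator $\tilde\tau$ with the following properties. The estimator is linear in the outcomes, with weights determined by the sampled paths and $(a,d,m,\eta,\ell)$. If $N$ is large and $K_0\log N\le T\le(\log N)^2$, then with probability at least $1-1/N$,
\[
|\tilde\tau-\tau_t|\le
\begin{cases}
N^{-1/2+a}&\text{for every population in }\mathcal P_{\rm outc}\cup\mathcal P^+_{\rm design},\\
N^{-1/4+a}&\text{for every population in }\mathcal P_{\rm design}.
\end{cases}
\]
\item[(b)] Let $(d,m,\eta,\ell)=(1,1,1/8,0)$ and $T\geq9$. For every estimator there is a population in $\mathcal P_{\rm design}$ under which its error is at least $(NT)^{-1/4}/4$ with probability at least $3/8$.
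\end{itemize}
\end{theorem}

The exponent $1/4$ is thus optimal. The lower bound comes from two nearly identical latent types, as in finite mixtures (Chen, 1995). By Theorem \ref{th:lower}(a), order $\log N$ periods are necessary for any polynomial rate. The estimator $\tilde\tau$ searches over a large finite set, and we do not claim that it is computationally practical.

\section{Conclusion}

Doubly robust identification in panels does not depend on a sufficient statistic. Reweighting the comparison group of a difference-in-differences estimand keeps it exact under the two-way model and makes its bias exponentially small over a nonparametric class of assignment processes. Over that class, exact identification is impossible and the exponential order is the best available. The best constant in the exponent, and the rates under finite smoothness, are not determined here.

\section*{References}
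{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abadie, A., A. Agarwal, R. Dwivedi and A. Shah (2024). Doubly robust inference in causal latent factor models. arXiv:2402.11652.

Arkhangelsky, D. and G. Imbens (2022). Doubly robust identification for causal panel data models. \emph{Econometrics Journal} 25. arXiv:1909.09412.

Arkhangelsky, D., G. Imbens, L. Lei and X. Luo (2024). Design-robust two-way-fixed-effects regression for panel data. \emph{Quantitative Economics} 15.

Athey, S., G. Imbens, Z. Qu and D. Viviano (2025). Triply robust panel estimators. arXiv:2508.21536.

Beyhum, J., G. Dhaene, C. Pakel and M. Weidner (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80.

Borusyak, K., X. Jaravel and J. Spiess (2024). Revisiting event-study designs: robust and efficient estimation. \emph{Review of Economic Studies} 91.

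Chen, J. (1995). Optimal rate of convergence for finite mixture models. \emph{Annals of Statistics} 23.

Chernozhukov, V., I. Fern\'andez-Val, J. Hahn and W. Newey (2013). Average and quantile effects in nonseparable panel models. \emph{Econometrica} 81.

Cui, Y., H. Pu, X. Shi, W. Miao and E. Tchetgen Tchetgen (2024). Semiparametric proximal causal inference. \emph{Journal of the American Statistical Association} 119.

Darolles, S., Y. Fan, J.-P. Florens and E. Renault (2011). Nonparametric instrumental regression. \emph{Econometrica} 79.

Deaner, B. (2018). Proxy controls and panel data. arXiv:1810.00283.

Deaner, B., C.-W. Hsiang and A. Zeleneev (2025). Simple specification-free causal inference in large panels. arXiv:2503.20769.

Dhaene, G. and M. Weidner (2023). Approximate functional differencing. \emph{SERIEs} 14.

Huber, M. (2026). When do treatment changes identify causal effects? arXiv:2606.02234.

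Kallus, N., X. Mao and M. Uehara (2021). Causal inference under unmeasured confounding with negative controls: a minimax learning approach. arXiv:2103.14029.

Lepskii, O. (1991). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and Its Applications} 35.

Miao, W., Z. Geng and E. Tchetgen Tchetgen (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika} 105.

Nacu, \c{S}. and Y. Peres (2005). Fast simulation of new coins from old. \emph{Annals of Applied Probability} 15.

Park, S., S. Yang, I. Lipkovich, W. Ye and M. Shan (2026). Proximal difference-in-differences for causal learning under confounding and outcome drift. arXiv:2611.10310.

Sun, Y., H. Xie and Y. Zhang (2025). Difference-in-differences meets synthetic control: doubly robust identification and estimation. arXiv:2503.11375.

van der Vaart, A. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

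Wang, Y. and Y. Xu (2026). Design-robust estimators for causal panel analysis. arXiv:2612.19704.
\par}

\appendix
\section{Appendix}

We write $\E_u$ for the expectation given $U=u$. Under Assumption \ref{as:design} it is defined, for functions of the path, at every $u$ in the cube. Positive constants $c,C$ may change from line to line. They depend only on $(d,m,\eta,\ell)$, and on $r$ or $a$ where these appear.

\subsection{Propositions}

\begin{proof}[Proof of Proposition \ref{prop:exact}]
If \eqref{eq:exact} holds, every $\gamma_s$ has mean zero. So \eqref{eq:bias} vanishes in both models, and $\theta(\omega)=\theta(\gamma)=\tau(\gamma)$.

For the converse, let $\mathcal L$ be the finite-dimensional space of functions $\E_Q[\mu(U)\mid\uW]$ with $\mu$ bounded. Then $\E_Q[\gamma_s\mid U]=0$ if and only if $\gamma_s$ is orthogonal to $\mathcal L$. So \eqref{eq:exact} is a finite linear system in the weights of the clean periods. If it has no solution, some linear combination of its equations has zero coefficients and a nonzero constant term. That is, there are $f_s=\E_Q[\mu_s(U)\mid\uW]\in\mathcal L$ and a function $b(\uW)$ with
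\[
V_s(f_s-b)=0\ \text{ for all }s,\qquad \textstyle\sum_s\E[\omega_s(f_s-b)]\ne0 .
\]
Draw $(U,\uW)$ from $Q$. In a first population let all period-$s$ potential outcomes equal $\mu_s(U)$, so that $\theta(\omega)=0$.

In a second population let the confounder be $U'=\uW$. Let the period-$s$ potential outcome be $\mu_s(U)-f_s(U')+b(U')$ for histories that make $s$ clean, and $\mu_s(U)$ for other histories. Assumptions \ref{as:carry} and \ref{as:unc} hold. Assumption \ref{as:twoway} holds because $\E[Y_s^0\mid U']=b(U')$. The observed data are the same as in the first population, but $\theta(\omega)=\sum_s\E[\omega_s(f_s-b)]\ne0$.
\end{proof}

\subsection{Lemmas}

Assumption \ref{as:design} is in force in this subsection.

\begin{lemma}\label{lem:markov}
Let $F$ and $G$ be functions of the path, and let $u\in[0,1]^d$.
\begin{itemize}
\item[(i)] If $F$ depends on periods up to $j$ and $G$ on periods after $j+g$, where $g\ge0$, then
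\[
|\E_u[FG]-\E_uF\,\E_uG|\le Ce^{-cg}\,\E_u|F|\,\E_u|G| .
\]
\item[(ii)] The map $u\mapsto\E_uF$ has a holomorphic extension $z\mapsto\E_zF$ to $\Omega_\eta$. There is a constant $C_1$ such that, if $F$ depends on at most $k$ periods and $|z-u|\le c$, then
\[
|\E_zF-\E_uF|\le\bigl(e^{C_1k|z-u|}-1\bigr)\E_u|F| .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Continue the path after $T$ with fair coin tosses. Given $U=u$, the states $X_j=(W_{j-m+1},\dots,W_j)$ form a Markov chain started at $X_0=0$. Let $\Pi_{j,j'}(u)$ be its transition matrix from time $j$ to time $j'$. Its entries are polynomials in the $p_s(x;u)$, so they extend to $\Omega_\eta$, and its rows still sum to one there.

If $j'-j\ge m$, every entry is at least $\eta^m$ on the cube. If $j'-j<m$, every entry is either identically zero or at least $\eta^m$. Subtracting $\eta^m$ from each entry shows that $\Pi_{j,j+m}(u)$ contracts the $\ell^1$ norm of complex row vectors with zero sum by the factor $1-(2\eta)^m$.

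(i) Put $j'=j+g+m$. The rows of $\Pi_{j,j'}(u)$ differ by at most $Ce^{-cg}$, and the law of $X_{j'}$ is an average of them. So the ratio of any entry to the corresponding marginal probability is within $Ce^{-cg}$ of one. Since $G$ is a function of $X_{j'}$ and later treatments,
\[
|\E_u[G\mid W_1,\dots,W_j]-\E_uG|\le Ce^{-cg}\,\E_u|G| .
\]
Multiply by $|F|$ and take expectations.

(ii) By Cauchy's estimates, the one-step matrices at $z$ and $u$ differ by at most $C|z-u|$. Hence, for $|z-u|\le c$, the $m$-step matrices at $z$ contract zero-sum vectors by the factor $1-(2\eta)^m/2$. In the identity
\[
\Pi_{j,j'}(z)-\Pi_{j,j'}(u)=\sum_{l=j+1}^{j'}\Pi_{j,l-1}(u)\bigl[\Pi_{l-1,l}(z)-\Pi_{l-1,l}(u)\bigr]\Pi_{l,j'}(z)
\]
the rows of the middle factor sum to zero. So the entries of the $l$th term are at most $C|z-u|e^{-c(j'-l)}$. Summing over $l$, every nonzero entry of $\Pi_{j,j'}(z)$ differs from its value at $u$ by a relative error of at most $C_1|z-u|$, uniformly in $j$ and $j'$. The joint probability of the states at $k$ dates is a product of $k$ such entries. Its relative error is at most $(1+C_1|z-u|)^k-1$, which gives the claim.
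\end{proof}

The next lemma provides nearly unbiased statistics for analytic functions of $U$. They depend on the unknown $p_s$. The proof of Theorem \ref{th:main} uses only their existence.

\begin{lemma}\label{lem:approx}
For each $r\ge2$ there are constants $y_0,K,C$ such that the following holds. Let $0<y\le y_0$, let $J\ge1$ be an integer, and let $I$ be an interval of at least $KJy^{-3}$ periods. For $f\in\mathcal H_{3y}$ put $F(u)=\sup_{|z-u|<3y}|f(z)|$ and $\bar F=\sup_{u\in[0,1]^d}F(u)$. Then there is a real function $q(W_I)$ such that, for all $u\in[0,1]^d$,
\[
|\E_uq-f(u)|\le C2^{-J}\bar F,\qquad
(\E_u|q|^r)^{1/r}\le CF(u)+C2^{-J}\bar F .
\]
\end{lemma}

\begin{proof}
Cut $I$ into consecutive blocks of $m$ periods, discard any remainder, and use the first block only as an initial condition. For each later block $j$, let $e_j\in\mathbb R^{2^m}$ be the indicator vector of its realized pattern. Let $P_j(z)$ be the vector in Assumption \ref{as:design}(c), evaluated at the preceding block.

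Each $P_j$ is determined before block $j$, and is holomorphic and bounded by $C$ on $\Omega_\eta$. On the cube,
\begin{equation}\label{eq:bilip}
\eta|u-v|\le\|P_j(u)-P_j(v)\|\le C|u-v| .
\end{equation}
Given $U=u$, the vectors $e_j-P_j(u)$ are bounded martingale differences.

\emph{Step 1: a pilot estimate.} Let $\kappa\in(0,1)$ be a constant, to be fixed in Step 2. Take a grid of at most $Cy^{-d}$ points in the cube such that every $u$ is within $\kappa'y$ of a grid point $v_0$. Here $\kappa'$ is a small multiple of $\kappa$. Let $\hat u$ minimize $\sum_j\|e_j-P_j(v)\|^2$ over the grid, where the sum runs over the first $n_1$ blocks and $n_1$ is half the number of blocks, rounded down.

The criterion at $v$ minus the criterion at $v_0$ equals
\[
\sum_j\bigl(\|P_j(v)-P_j(u)\|^2-\|P_j(v_0)-P_j(u)\|^2\bigr)-2\sum_j(e_j-P_j(u))^\top(P_j(v)-P_j(v_0)).
\]
Suppose $|v-u|>\kappa y$. By \eqref{eq:bilip} and the choice of $\kappa'$, the first sum is at least $n_1\eta^2|v-u|^2/2$. The second sum is a martingale with increments bounded by $C|v-u|$. Azuma's inequality and a union bound give
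\begin{equation}\label{eq:pilot}
\pr(|\hat u-u|>\kappa y\mid U=u)\le Cy^{-d}e^{-cn_1y^2}\le Cy^{-d}e^{-cKJ/y}.
\end{equation}

\emph{Step 2: a small unbiased multiplier.} Condition on the pilot blocks. Write $v=\hat u$ and $\zeta(z)=(z-v)/y$. For a power series $g$ in $\zeta$, let $\|g\|_*$ be the sum of the absolute values of its coefficients. This norm is submultiplicative and bounds $|g|$ on $\{|\zeta|\le1\}$. For a vector of series, take the largest norm of a coordinate.

By \eqref{eq:bilip}, the Jacobian $P_j'(v)$ has a real left inverse $G_j$ of norm at most $C$. At boundary points of the cube this follows by continuity. Let
\[
R_j(z)=P_j(z)-P_j(v)-P_j'(v)(z-v).
\]
Cauchy's estimates give $\|R_j\|_*\le Cy^2$ for $y\le\eta/4$.

From the remaining blocks form $J$ consecutive batches of $b=\lceil K_1y^{-2}\rceil$ blocks. This is possible when $K$ is large relative to the constant $K_1$. For each batch define, with sums over its blocks,
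\begin{equation}\label{eq:mult}
M(z)=\zeta(z)+\frac1{by}\sum_jG_j\bigl(e_j-P_j(z)\bigr)
=\frac1{by}\sum_jG_j\bigl(e_j-P_j(v)-R_j(z)\bigr).
\end{equation}
The first expression shows that $\E_u[M(u)\mid\text{past}]=\zeta(u)$, where the past consists of all blocks before the batch. The second shows that $\|M\|_*\le C/y$ always. If $|v-u|\le\kappa y$, it also gives
\[
\|M\|_*\le\frac1{by}\Bigl|\sum_jG_j(e_j-P_j(u))\Bigr|+C\kappa+Cy .
\]
The $G_j$ are predictable. By Azuma's inequality the first term has conditional $L^r$ norm at most $C/(y\sqrt b)\le CK_1^{-1/2}$. Fix $K_1$ large and $\kappa,y_0$ small so that
\begin{equation}\label{eq:contract}
\E_u\bigl[\|M\|_*^r\mid\text{past}\bigr]\le2^{-r}\quad\text{whenever }|v-u|\le\kappa y .
\end{equation}

\emph{Step 3: iteration.} Assign each nonconstant monomial of a series $g$ to the first coordinate of $\zeta$ that divides it. This gives a decomposition
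\[
g=g(v)+\sum_{\iota=1}^d\zeta_\iota\,S_\iota g,\qquad \sum_{\iota=1}^d\|S_\iota g\|_*\le\|g\|_* .
\]
Let $M^{(l)}$ be \eqref{eq:mult} for batch $l$, and define
\[
f_0=f,\qquad f_l=\sum_{\iota=1}^dM^{(l)}_\iota\,S_\iota f_{l-1},\qquad q=\sum_{l=0}^{J-1}f_l(v).
\]
All coefficients are real, and the construction does not involve $u$. Moreover, $\|f_l\|_*\le\|M^{(l)}\|_*\|f_{l-1}\|_*$.

Suppose first that $|v-u|\le\kappa y$. Cauchy's estimates on the polydisc of radius $2y$ around $v$ give $\|f\|_*\le2^dF(u)$. By \eqref{eq:contract}, the $L^r$ norm of $\|f_l\|_*$ given the pilot blocks is at most $2^{d-l}F(u)$. So the conditional $L^r$ norm of $q$ is at most $2^{d+1}F(u)$. Also
\[
\E_u[f_l(u)\mid\text{past}]=\sum_\iota\zeta_\iota(u)(S_\iota f_{l-1})(u)=f_{l-1}(u)-f_{l-1}(v).
\]
Summing over $l=1,\dots,J$, the conditional mean of $q$ is $f(u)$ minus the conditional mean of $f_J(u)$. The latter is at most $2^{d-J}F(u)$ in absolute value.

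For any value of the pilot we have $|q|+|f(u)|\le(C/y)^J\bar F$. By \eqref{eq:pilot}, the event $|v-u|>\kappa y$ therefore adds at most
\[
(C/y)^J\bar F\,\bigl(Cy^{-d}e^{-cKJ/y}\bigr)^{1/r}
\]
to the bias and to the $L^r$ norm. Since $\log(C/y)\le C/y$, this is at most $2^{-J}\bar F$ when $K$ is large.
\end{proof}

\begin{lemma}\label{lem:anchor}
There are constants $c_0,y_1>0$ such that, with $\delta_s=e^{-c_0|s-t|}$, for all $s\ne t$, $u\in[0,1]^d$ and $z\in\Omega_{3y_1}$,
\[
\E_uD_s\le C\delta_s^2,\qquad |\E_zD_s|\le C\delta_s,\qquad c\le|\E_zZ_s|\le C .
\]
If $n\ge\ell+1$, then $\E D\ge\eta^{\ell+2}$.
\end{lemma}

\begin{proof}
If $D_s=1$, no period strictly between $s$ and $t$ is clean. These periods contain $\lfloor(|s-t|-1)/(\ell+1)\rfloor$ disjoint runs of length $\ell+1$. Given its past, each run is entirely untreated with probability at least $\eta^{\ell+1}$. This proves the first bound for a suitable $c_0$.

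The variable $D_s$ depends on at most $2|s-t|+\ell+1$ periods. The variable $Z_s$ depends on at most $2\ell+2$ periods, and $\E_uZ_s\ge\eta^{2\ell+2}$. The other two bounds follow from Lemma \ref{lem:markov}(ii) when $y_1$ is small. Finally, $D=1$ if $W_t=1$ and a fixed run of $\ell+1$ other periods is untreated.
\end{proof}

\subsection{Theorems}

\begin{proof}[Proof of Theorem \ref{th:main}]
The function $\phi_s$ vanishes unless $s$ is clean, and it equals $D_s$ when $t$ is not clean. Hence $\theta(\gamma^\star)=\tau_t$. Put $g_s(u)=\E_u\phi_s$. The constraint in \eqref{eq:program} gives $\E g_s(U)=0$, so \eqref{eq:bias} becomes
\begin{equation}\label{eq:cov}
\tau(\gamma^\star)-\tau_t=\frac1{\E D}\sum_{s\ne t}\Cov\bigl(g_s(U),\,\mu_t(U)-\mu_s(U)\bigr).
\end{equation}
This proves (a).

For (b), the condition $\lambda\ge1$ implies $n\ge\varepsilon^{-5}$ and $\lambda/\varepsilon\le k\le2\lambda/\varepsilon$. We decrease $\varepsilon_0$ finitely many times below. No constant depends on $\varepsilon$. We may assume $y_1\le y_0$, where $y_0$ is taken from Lemma \ref{lem:approx} with $r=2$. Since $\E D\ge c$ and $\sum_s\delta_s^{1/2}\le C$, it suffices by \eqref{eq:cov} to show
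\begin{equation}\label{eq:goal}
\|g_s(U)\|_2\le C\delta_s^{1/2}e^{-\lambda/4},\qquad \|\phi_s\|_2\le C\delta_s^{1/2}.
\end{equation}
Call $s$ \emph{near} if $|s-t|+\ell\le n/2$, and \emph{far} otherwise.

\emph{Step 1: far anchors.} The constant $h=\E D_s/\E Z_s$ is feasible in \eqref{eq:program}. By Lemma \ref{lem:anchor} its objective value is at most $C\delta_s^2$. Hence $\|h_s\|_2\le C\delta_se^{\lambda}$ and
\[
\|g_s(U)\|_2\le\|\phi_s\|_2\le C\delta_se^\lambda .
\]
For small $\varepsilon_0$ we have $\delta_s^{1/2}\le Ce^{-c_0n/4}\le Ce^{-2\lambda}$, and \eqref{eq:goal} follows.

From now on $s$ is near. The periods that determine $(D_s,Z_s)$, the set $A$ and the set $B$ occur in this order or in its reverse. They are separated by gaps of at least $n/2$. For small $\varepsilon_0$, the factor in Lemma \ref{lem:markov}(i) across either gap is at most $Ce^{-2\lambda}$. We refer to this bound as mixing.

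\emph{Step 2: the observable imbalance is small.} By Lemma \ref{lem:anchor}, $f(z)=\E_zD_s/\E_zZ_s$ belongs to $\mathcal H_{3y_1}$ and is bounded by $C\delta_s$. Apply Lemma \ref{lem:approx} on $A$ with $y=y_1$ and $J=\lceil2\lambda\rceil$. Its length requirement holds for small $\varepsilon_0$, because $k\ge\lambda/\varepsilon$. We obtain $h^\circ(W_A)$ with
\[
|\E_uh^\circ-f(u)|\le C\delta_se^{-\lambda},\qquad \E_u[(h^\circ)^2]\le C\delta_s^2\qquad\text{for all }u .
\]
Mixing between $Z_s$ and $h^\circ$ gives $|\E_u\phi_{s,h^\circ}|\le C\delta_se^{-\lambda}$. Add the constant $\E\phi_{s,h^\circ}/\E Z_s$ to $h^\circ$. This makes it feasible and preserves these bounds.

We have $\E_u|\phi_{s,h^\circ}|\le C\delta_s$. So mixing gives, for every function $q(W_B)$,
\[
|\E[\phi_{s,h^\circ}\,q]|\le C\delta_se^{-\lambda}\|q\|_2 .
\]
Taking $q=\E[\phi_{s,h^\circ}\mid W_B]$ shows that the objective at $h^\circ$ is at most $C\delta_s^2e^{-2\lambda}$. The minimizer therefore satisfies
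\begin{equation}\label{eq:obs}
\bigl\|\E[\phi_s\mid W_B]\bigr\|_2\le C\delta_se^{-\lambda},\qquad \|h_s\|_2\le C\delta_s .
\end{equation}
This implies the second part of \eqref{eq:goal}.

\emph{Step 3: observable balance implies latent balance.} Define
\[
\tilde g(z)=\E_zD_s-\E_zZ_s\,\E_zh_s,\qquad H(u)=\delta_s+\E_u|h_s| .
\]
Then $|g_s(u)|\le\E_u|\phi_s|\le CH(u)$. By mixing, $|g_s(u)-\tilde g(u)|\le Ce^{-2\lambda}H(u)$. By \eqref{eq:obs}, $\|H(U)\|_2\le C\delta_s$. Each value of $W_A$ has probability at least $\eta^k$, so \eqref{eq:obs} also gives $\sup_uH(u)\le C\delta_s\eta^{-k}$.

Let $y=\varepsilon/(12C_1)$, which is at most $y_1$ for small $\varepsilon_0$. Then $3C_1ky\le\lambda/2$. Lemmas \ref{lem:markov}(ii) and \ref{lem:anchor} give
\[
\sup_{|z-u|<3y}|\tilde g(z)|\le Ce^{\lambda/2}H(u).
\]
Apply Lemma \ref{lem:approx} to $\tilde g$ on $B$, with this $y$ and $J=\lceil k\log_2(e^2/\eta)\rceil$. The required length is
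\[
KJy^{-3}\le C\varepsilon^4n\,\varepsilon^{-3}=C\varepsilon n,
\]
which is at most $n=|B|$ for small $\varepsilon_0$. Also $2^{-J}\bar F\le C\delta_se^{\lambda/2-2k}\le C\delta_se^{-\lambda}$. Since $H\ge\delta_s$, we obtain $q(W_B)$ with
\[
|\E_uq-g_s(u)|\le Ce^{-\lambda}H(u),\qquad (\E_uq^2)^{1/2}\le Ce^{\lambda/2}H(u).
\]
Now write
\[
\E[g_s(U)^2]=\E[\phi_sq]-\E\bigl[\Cov(\phi_s,q\mid U)\bigr]+\E\bigl[g_s(U)\,(g_s(U)-\E[q\mid U])\bigr].
\]
By \eqref{eq:obs}, the first term is at most $C\delta_se^{-\lambda}\|q\|_2\le C\delta_s^2e^{-\lambda/2}$. By mixing, the second is at most $Ce^{-3\lambda/2}\E[H(U)^2]$ in absolute value. The third is at most $Ce^{-\lambda}\E[H(U)^2]$. Hence $\|g_s(U)\|_2\le C\delta_se^{-\lambda/4}$, which completes \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
In all the populations below, treatments are independent given $U$, and $p_s(u)=p(u):=1/4+u/2$ for $s\ne t$. Outcomes in periods $s\ne t$ are zero. The period-$t$ potential outcomes $Y_t(0),Y_t(1)$ depend only on the current treatment and are independent of the path given $U$. Every transition function used takes values in $[1/5,4/5]$, has a derivative of constant sign and size at least $1/8$, and is holomorphic and bounded by $8$ on $\Omega_{1/8}$. So Assumption \ref{as:design} holds.

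(a) Let $p_t=1/(1+p)$ and $U=L/T$, where $L$ is binomial with parameters $(T,1/2)$. The period-$t$ potential outcomes take values $\pm1$. In the first population both have conditional mean zero, so $\tau_t=0$. In the second, $Y_t(1)$ has conditional mean zero and
\[
\E[Y_t(0)\mid U]=\frac{(-1)^L}{5(1-p_t(U))}\in[-1,1].
\]
We use the fact that $\E[(-1)^LR(L)]=0$ for every polynomial $R$ of degree less than $T$.

Take a path with $w_t=0$. Its conditional probability divided by $1-p_t(U)$ is a polynomial in $L$ of degree $T-1$. Hence $\E[Y_t\mid\uW]=0$ in both populations, and the observed data have the same law.

In the second population, $\E[D\mid U]=p_t(1-p^{T-1})$ and $p_t/(1-p_t)=1/p$. Therefore
\[
-5\tau_t\,\E D=\E\Bigl[(-1)^L\Bigl(\frac1{p(U)}-p(U)^{T-2}\Bigr)\Bigr]
=\frac{2^{-T}\,T!\,(2T)^{-T}}{\prod_{j=0}^Tp(j/T)}\ge(3e)^{-T}\ge9^{-T}.
\]
The second equality uses the partial fraction identity
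\[
\sum_{j=0}^T\binom Tj\frac{(-1)^j}{x+jb}=\frac{T!\,b^T}{\prod_{j=0}^T(x+jb)} .
\]
The first inequality uses $T!\ge(T/e)^T$ and $p\le3/4$.

(b) For $0<\delta\le1/4$ let $U=1/2+\delta\sigma$, where $\sigma=\pm1$ with equal probability. Define two designs by $p_t^\pm(u)=1/2\pm(u-1/2)/2$. With $\xi_s=2W_s-1$,
\begin{equation}\label{eq:twopoint}
\E[\xi_s\mid\sigma]=\delta\sigma\quad(s\ne t),\qquad \E[\xi_t\mid\sigma]=\pm\delta\sigma .
\end{equation}
Take the design $p_t^-$, with $\delta=T^{-1/2}/4$ and $Y_t(0)=Y_t(1)=\sigma$. Then $\tau_t=0$. Let $\Sigma=\sum_s\xi_s$ and $\kappa=\operatorname{artanh}\delta$. Bayes' rule gives $\E[\sigma\mid\uW]=\tanh(\kappa(\Sigma-2\xi_t))$. The weight $\gamma_t$ is orthogonal to $\tanh(\kappa(\Sigma+2))$, which is a function of $\overline W$. Hence
\[
\tau(\gamma)=\E\bigl[\tanh(\kappa(\Sigma-2))-\tanh(\kappa(\Sigma+2))\bigm|D=1\bigr].
\]
The integrand is negative. We have $\E\Sigma^2\le2T$ and $\E D\ge1/16$. By Chebyshev's inequality, $|\kappa\Sigma|\le C$ with probability at least $1/2$ given $D=1$. On that event the integrand is at most $-c\kappa$, and $\kappa\ge\delta$.
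\end{proof}

\begin{proof}[Proof of Theorem \ref{th:clt}]
With probability tending to one, the sample and the population have the same set of paths. If $\E D_s=0$, the solution of \eqref{eq:program} is zero in both. Otherwise the program has a positive definite Hessian and one nonzero linear constraint. Its solution is then a smooth function of the positive path probabilities.

So $\hat\tau$ is a smooth function of the sample means of $\mathbf 1\{\uW=\uw\}$ and $Y_s\mathbf 1\{\uW=\uw\}$. These are finitely many square integrable variables. The claims follow from the central limit theorem, the delta method and their bootstrap versions (van der Vaart, 1998, Theorems 3.1, 23.4 and 23.5).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:minimax}]
(a) \emph{Bounded statistics.} Let $b=a/10$ and $r=1+2/b$. If $\E_u|q|^r\le C$, truncating $q$ at $\pm N^b$ changes $\E_uq$ by at most $CN^{-2}$. Apply Lemma \ref{lem:approx} with $J=\lceil2\log_2N\rceil$. For each $y\le y_0$ we get a constant $K(y)$ with the following property. Given transition functions that satisfy Assumption \ref{as:design}, an interval of at least $K(y)\log N$ periods, and $f\in\mathcal H_{3y}$ bounded by $C$, there is a statistic $q$ on that interval with
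\begin{equation}\label{eq:trunc}
|q|\le N^b,\qquad \sup_u|\E_uq-f(u)|\le CN^{-2}.
\end{equation}

Assume $y_1\le y_0$. Define $A$ and $B$ as before, but with $k=\lceil K(y_1)\log N\rceil$. Fix a constant $y\le y_1$ with $3y\le\eta$ and $e^{3C_1ky}\le N^b$. Take $K_0$ large enough for three things to hold: $n\ge\max\{k,K(y)\log N\}$; the mixing factors for near anchors are at most $CN^{-3}$; and, under Assumption \ref{as:design}, $\E_uD_s\le CN^{-3}$ for far anchors.

\emph{Nets.} In the supremum norm on the cube, the unit ball of $\mathcal H_{3y}$ has a $\varrho$-net of log-size at most $C\log^{d+1}(1/\varrho)$ for $\varrho\le1/2$. To see this, cover the cube by finitely many polydiscs of radius $y$, truncate the Taylor series on each at degree $C\log(1/\varrho)$, and round the coefficients. The net can be taken inside any given subset at the cost of doubling $\varrho$. The same applies to $\mathcal H_\eta$.

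Let $\mathcal F$ be an $N^{-2}$-net of this ball. Let $\mathcal N$ be an $N^{-3}$-net of the arrays $(p_s)_{s\le T}$ that satisfy Assumption \ref{as:design}. Both have log-size at most $C(\log N)^{d+3}$. Replacing an array by its nearest element of $\mathcal N$ changes the conditional law of the path by at most $TN^{-3}$ in total variation.

\emph{The estimator.} Let $\mathcal Q$ contain the statistic \eqref{eq:trunc} on $B$ for each array in $\mathcal N$ and each $f\in\mathcal F$. For near $s$, let $\mathcal R_s$ contain the statistic \eqref{eq:trunc} on $A$ for each array in $\mathcal N$, with $f=\E_zD_s/\E_zZ_s$ computed under that array. For far $s$ let $\mathcal R_s=\{0\}$. Choose
\[
\hat h_s\in\arg\min_{h\in\mathcal R_s}\max_{q\in\mathcal Q}\bigl|\PN[\phi_{s,h}\,q]\bigr|,\qquad \hat\phi_s=\phi_{s,\hat h_s},
\]
and set
\[
\tilde\tau=\frac1{\PN D}\sum_{s\ne t}\PN\Bigl[\Bigl(\hat\phi_s-\frac{\PN\hat\phi_s}{\PN Z_s}Z_s\Bigr)(Y_t-Y_s)\Bigr],
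\]
with $\tilde\tau=0$ if a denominator vanishes.

\emph{Sampling error.} Let $\rho=N^{-1/2+3b}$. Consider the variables $D$, $Z_s$, $Z_s(Y_t-Y_s)$, $\phi_{s,h}$, $\phi_{s,h}(Y_t-Y_s)$ and $\phi_{s,h}q$, for all $s\neq t$, $h\in\mathcal R_s$ and $q\in\mathcal Q$. They are bounded by $CN^{2b}$. For large $N$, Hoeffding's inequality and a union bound show that all their sample means are within $\rho$ of their expectations, with probability at least $1-1/N$. We work on this event and hold $\hat h_s$ fixed inside expectations.

In every class, $\E D$ and $\E Z_s$ are bounded away from zero. So replacing $\PN$ by $\E$ changes $\tilde\tau$ by at most $CTN^b\rho$. The resulting quantity is
\begin{equation}\label{eq:popversion}
\tau_t+\frac1{\E D}\sum_{s\ne t}\E\bigl[g_s(U)\,(\mu_t(U)-\mu_s(U)-\nu_s)\bigr],
\end{equation}
where $g_s(u)=\E_u\hat\phi_s$ and $\nu_s=\E[Y_t-Y_s\mid Z_s=1]$. On $\mathcal P_{\rm outc}$ we have $\mu_t-\mu_s=\nu_s$, so the sum vanishes.

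\emph{Bias on $\mathcal P_{\rm design}$.} Far anchors contribute at most $CTN^{-3}$. Let $s$ be near, and let $h^\circ\in\mathcal R_s$ correspond to the array nearest to the true one. By \eqref{eq:trunc}, mixing and the total variation bound, $\sup_u|\E_u\phi_{s,h^\circ}|\le CN^{-2}$. By mixing again, $\max_{q\in\mathcal Q}|\E[\phi_{s,h^\circ}q]|\le\rho$. The choice of $\hat h_s$ then gives $\max_{q\in\mathcal Q}|\E[\hat\phi_sq]|\le3\rho$.

For each $f$ in the unit ball of $\mathcal H_{3y}$, some $q\in\mathcal Q$ satisfies $\sup_u|\E_uq-f(u)|\le CN^{-2}$ under the true array. One more use of mixing yields
\begin{equation}\label{eq:weak}
|\E[g_s(U)f(U)]|\le4\rho\quad\text{for all such }f .
\end{equation}
On $\mathcal P^+_{\rm design}$, apply \eqref{eq:weak} to a constant multiple of $\mu_t-\mu_s-\nu_s$. The bias in \eqref{eq:popversion} is then at most $CT\rho$.

On all of $\mathcal P_{\rm design}$, let $\tilde g(z)=\E_zD_s-\E_zZ_s\,\E_z\hat h_s$. By Lemmas \ref{lem:markov}(ii) and \ref{lem:anchor}, it is bounded by $CN^{2b}$ on $\Omega_{3y}$. By mixing, it is within $CN^{-2}$ of $g_s$ on the cube. Applying \eqref{eq:weak} to $\tilde g/(CN^{2b})$ gives $\E[g_s(U)^2]\le CN^{2b}\rho$. By Cauchy--Schwarz the bias is at most $CTN^b\rho^{1/2}$. Since $T\le(\log N)^2$ and $b=a/10$, both stated rates follow.

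(b) Use the two designs in \eqref{eq:twopoint}. Let $Y_t(w)\in\{-1,1\}$ have conditional mean $(\sigma\mp\delta(2w-1))/2$, so that $\tau_t=\mp\delta$. Put $L_\sigma=\prod_{s\ne t}(1+\delta\sigma\xi_s)$. With respect to the uniform law on $\{-1,1\}^{T+1}$, the data $(\xi_1,\dots,\xi_T,Y_t)$ have densities
\[
f_\pm=\frac12\sum_{\sigma=\pm1}L_\sigma\Bigl(1\pm\delta\sigma\xi_t+\frac{1-\delta^2}{2}\,\sigma Y_t\Bigr).
\]
Thus $f_-\ge(L_1+L_{-1})/8$ and $f_+-f_-=\delta\xi_t(L_1-L_{-1})$. The $\chi^2$ divergence is at most
\begin{align*}
8\delta^2\int\frac{(L_1-L_{-1})^2}{L_1+L_{-1}}
&\le16\delta^2\int\bigl(\sqrt{L_1}-\sqrt{L_{-1}}\bigr)^2\\
&=32\delta^2\bigl(1-(1-\delta^2)^{(T-1)/2}\bigr)\le32T\delta^4 .
\end{align*}
Take $\delta=(NT)^{-1/4}/4$. The Kullback--Leibler divergence between the laws of the two samples is then at most $1/8$. By Pinsker's inequality their total variation distance is at most $1/4$. The two values of $\tau_t$ are $2\delta$ apart. So under one of the two populations, any estimator errs by at least $\delta$ with probability at least $3/8$.
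\end{proof}

\end{document}
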